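\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}} \newcommand{\ee}{\end{equation}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Optimal Reparametrizations for Lower Bounds on Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The marginals and the linear correlation of two real variables imply a lower bound on their mutual information $I$. This bound changes under reparametrizations, while $I$ does not. We ask how large it can be made. For continuous marginal distributions, let $I^*$ be its supremum over monotonic reparametrizations. If the joint law is totally positive of order two (TP2), we show that $I\le I^*+0.565$ nats, and that $I\le C I^*\log(1/I^*)$ for $I^*\le 1/2$, with a universal $C$. Both inequalities are optimal up to the values of the constants. They rest on the fact that a single transformation brings all members of a family of positive densities with monotone likelihood ratio within $0.565$ nats of Gaussians with a common variance. For arbitrary dependence we show that $I^*\le 1-\log(1-\rho^2)+o(1)$ as the largest correlation $\rho$ between monotonic functions of the variables tends to one. This is sharp, and to leading order it is twice the Gaussian value.
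\end{abstract}

\maketitle

Mutual information (MI) measures how much is learned about one random variable by observing another \cite{Cover}. It detects every kind of dependence, and it is indifferent to the scales on which the variables are measured. A linear correlation coefficient has neither property, but it is much easier to estimate. One would therefore like to know how much of the MI can be certified by a single correlation coefficient.

Let $X$ and $Y$ be real variables with continuous distribution functions, and write $I=I(X:Y)$, in natural units. We may replace $X$ and $Y$ by their ranks $U$ and $V$, which are uniform on $(0,1)$. Their joint law need not have a density. A reparametrization is a pair $\phi,\psi$ of continuous, strictly monotonic, square integrable functions on $(0,1)$. The best bound on $I$ that uses only the marginals and the correlation of $\phi(U)$ and $\psi(V)$ is
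\be
 I^-[\phi,\psi]=\inf\big\{I(U':V'):\ U',V'\text{ uniform},\ \av{\phi(U')\psi(V')}=\av{\phi(U)\psi(V)}\big\}.
\ee
Our subject is
\be
 I^*=\sup_{\phi,\psi} I^-[\phi,\psi]\le I .
\ee
We shall also need the monotone correlation $\rho$, the supremum of $|{\rm corr}(\zeta(U),\xi(V))|$ over bounded monotonic $\zeta,\xi$ (cf.\ \cite{KS}). By linear regression, all such functions satisfy
\be
 \av{[\xi(V)-\zeta(U)]^2}\ge(1-\rho^2)\Var\xi(V). \label{regr}
\ee

It was claimed in \cite{Kraskov} that a correlation $r$ always implies $I\ge-\frac12\log(1-r^2)$. Foster and Grassberger \cite{FG} showed that this needs assumptions on the marginals, and proposed to choose the marginals by reparametrizing. They worked out Gaussian and uniform marginals; the minimizers in the uniform case also appear in \cite{MB}. For general $\phi,\psi$ the minimizers are Goodman's association models \cite{Goodman,GKR}. Painsky and Tishby \cite{PT} optimized over transformations that keep both marginals Gaussian, and noted that the result is limited by the maximal correlation. Recently Zou {\it et al.} \cite{Zou} proved that $I^-\le-\frac12\log(1-r^2)$ whenever the two marginals are equal and $r\ge0$. These works leave open how close to $I$ one can get when both marginals are free.

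Some assumption is needed for this, and a natural one is total positivity \cite{Karlin}. The law $P$ of $(U,V)$ is called TP2 if
\be
 P(A_1\times A_1')\,P(A_2\times A_2')\ge P(A_1\times A_2')\,P(A_2\times A_1')
\ee
for all intervals $A_1<A_2$ and $A_1'<A_2'$. This covers additive log-concave noise, one-parameter exponential families in their natural parameter, and every other channel with monotone likelihood ratio, for any continuous input distribution.

Even then, no fixed choice of marginals works. Put $V=U$ if $U<\delta$, and let $U,V$ be independent and uniform on $(\delta,1)$ otherwise. This law is TP2 and has $I=\infty$. For fixed $\phi,\psi$ the correlation tends to zero with $\delta$. So does $I^-[\phi,\psi]$, because a small correlation can be produced by mixing the independent law with a little of a fixed law of finite MI.

Our aim is to show that adapting the marginals to the law removes this defect. Let
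\be
 \kappa=\tfrac12\log(2\pi\log2)+\frac1{\log2}+2\log2-3=0.5646\ldots
\ee
We shall prove that {\it every TP2 law satisfies}
\begin{align}
 I&\le I^*+\kappa, \label{add}\\
 I&\le C\,I^*\log(1/I^*)\qquad\text{if } I^*\le1/2, \label{mult}\\
 I&\le-\tfrac12\log(1-\rho^2)+\kappa, \label{upper}
\end{align}
{\it where $C$ is a universal constant}, and that {\it every law with $\rho<1$, TP2 or not, satisfies}
\be
 I^*\le1-\log(1-\rho^2)+\sqrt{2(1-\rho^2)/3}. \label{ceiling}
\ee
Examples at the end show that Eqs.~(\ref{add}) and (\ref{mult}) are optimal up to the constants, and that Eq.~(\ref{ceiling}) is asymptotically sharp as $\rho\to1$.

All four inequalities come from one transformation. Let $f_x$ be probability densities on an open interval, indexed by a real parameter, with monotone likelihood ratio:
\be
 f_x(s)f_{x'}(t)\ge f_x(t)f_{x'}(s)\qquad(x<x',\ s<t). \label{mlr}
\ee
Let $F_x$ be their distribution functions and $\bar F_x=1-F_x$, and define
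\be
 w(t)=\sup_x\frac{f_x(t)}{\max\{F_x(t),\bar F_x(t)\}},\qquad T(t)=\int^t w(s)\,ds. \label{T}
\ee
Integrating Eq.~(\ref{mlr}) over $s$, or over $t$, gives
\be
 f_xF_{x'}\le f_{x'}F_x,\qquad f_{x'}\bar F_x\le f_x\bar F_{x'},\qquad F_{x'}\le F_x\qquad(x<x'). \label{haz}
\ee
Hence $f_{x'}\min\{F_x,\bar F_x\}\le f_x\max\{F_{x'},\bar F_{x'}\}$ for either order of $x$ and $x'$, and therefore
\be
 w\min\{F_x,\bar F_x\}\le f_x\le w\max\{F_x,\bar F_x\}\qquad\text{for all }x. \label{sand0}
\ee
In particular, $w(t)=2f_x(t)$ if $f_x$ has median $t$. Using the density at the median as the slope of a normalizing transformation goes back to Efron's study of normal translation families \cite{Efron}.

We call the family regular if $w$ is positive, finite, measurable and locally integrable. Families of positive densities are always regular. Indeed, all properties except measurability follow from Eq.~(\ref{sand0}). For measurability, fix $x_0$ and restrict the supremum in Eq.~(\ref{T}) to $x\ge x_0$, or to $x\le x_0$. The ratios $f_x/f_{x_0}$ are then monotonic in a common direction. The set where the restricted supremum, divided by $f_{x_0}$, exceeds a given level is thus a union of half-open intervals, and hence a Borel set.

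For a regular family, the image of $f_x$ under $T$ has the density $g_x(T(t))=f_x(t)/w(t)$. With $G_x$ its distribution function, Eq.~(\ref{sand0}) becomes
\be
 \min\{G_x,1-G_x\}\le g_x\le\max\{G_x,1-G_x\}. \label{sand}
\ee
So $g_x$ has a unique median $m_x$, which is nondecreasing in $x$, and
\be
 1-G_x(m_x+z)\le\tfrac12e^{-z},\qquad G_x(m_x-z)\le\tfrac12e^{-z}\qquad(z\ge0). \label{tails}
\ee

The density itself also decays. Let $s<t$ lie above the median of $f_x$. By Eq.~(\ref{haz}), the supremum defining $w(s)$ can be restricted to $x'\ge x$, so that $w(s)\le2\sup_{x'\ge x}f_{x'}(s)$. For these $x'$, Eq.~(\ref{mlr}) gives $f_x(t)f_{x'}(s)\le f_x(s)w(t)$. Thus $g_x(z)\le2g_x(z')$ for $m_x<z'<z$. When $z\ge m_x+1$, we integrate over $z-1<z'<z$ and use Eq.~(\ref{tails}). The left side is treated in the same way, and $g_x\le1$ everywhere. We obtain, for all $x$ and $z$,
\be
 \log g_x(z)\le-(|z-m_x|-1)_+ . \label{decay}
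\ee

The main property of $T$ is that it makes the whole family nearly Gaussian. {\it For every regular family with monotone likelihood ratio, and every $x$,}
\be
 D\big(g_x\,\|\,{\cal N}(m_x,\sigma^2)\big)\le\kappa,\qquad\sigma^2=\log2, \label{gauss}
\ee
where $D$ is the Kullback--Leibler divergence. For translation families, monotone likelihood ratio means log-concavity, and no transformation is needed. In that case, with matched mean and variance, the sharp constant $\frac12\log(2\pi/e)=0.418\ldots$ was found by Melbourne, Nayar and Roberto \cite{MNR}. Equation~(\ref{gauss}) dispenses with translation invariance at a cost of less than $0.15$ nats.

To prove it, we treat the two sides of the median separately. On either side, let $z(s)$ be the distance from the median beyond which the mass is $s/2$, for $0<s<1$. Then $z(s)=\int_s^1\chi$, where $\chi=1/(2g_x)$ is evaluated at the corresponding point. Equation~(\ref{sand}) says that
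\[
 \chi_0(s)\equiv\frac1{2-s}\le\chi(s)\le\frac1s\equiv\chi_1(s).
\]
The divergence equals $\frac12\log(2\pi\sigma^2)$ plus the average over the two sides of
\be
 \Phi[\chi]=\frac1{2\sigma^2}\iint\min(s,t)\chi(s)\chi(t)\,ds\,dt-\int\log[2\chi(s)]\,ds .
\ee
Write $\chi=\chi_0+\theta\,(\chi_1-\chi_0)$ with $0\le\theta(s)\le1$. We have
\[
 \int_0^1\min(s,t)[\chi_0(t)+\chi_1(t)]\,dt=2H(s/2),
\]
where $H$ is the binary entropy. In the quadratic term we use $\chi+\chi_0\le\chi_1+\chi_0$, and in the other term the concavity of the logarithm. This gives
\be
 \Phi[\chi]-\Phi[\chi_0]\le\int_0^1\theta\left[(\chi_1-\chi_0)\frac{H(s/2)}{\log2}-\log\frac{\chi_1}{\chi_0}\right]ds .
\ee
With $s=1-t$, the bracket equals $2t/(1-t^2)$ times
\[
 \frac{H((1-t)/2)}{\log2}-(1-t^2)\frac{\operatorname{artanh}t}{t}=\sum_{k\ge1}\left[\frac2{4k^2-1}-\frac1{2k(2k-1)\log2}\right]t^{2k}.
\]
The coefficients of this series add up to zero. The first is negative and all others are positive. Replacing each $t^{2k}$ by $t^2$ therefore shows that the sum is $\le0$. Hence
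\[
 \Phi[\chi]\le\Phi[\chi_0]=\frac{(1-\log2)^2}{\log2}-(1-\log2),
\]
which is Eq.~(\ref{gauss}).

To apply this to $I^*$ we need the dual form of the variational problem. Call
\be
 \ell(u,v)=a(u)+b(v)+\phi(u)\psi(v)
\ee
a trial function if $\phi$ and $\psi$ are monotonic, not necessarily strictly or continuously, and if $\int_0^1e^{\ell(u,v)}dv\le1$ for almost all $u$. We use three standard facts.

(i) If $a,b,\phi,\psi$ are bounded, then $I^*\ge\av{\ell(U,V)}$. For continuous and strictly monotonic $\phi,\psi$, Gibbs' inequality gives $I(U':V')\ge\av{\ell(U',V')}=\av{\ell(U,V)}$ for every competitor in Eq.~(1). In general we approximate $\phi,\psi$ boundedly and almost everywhere by such functions, choose $a$ so that $\int e^\ell dv=1$, and use dominated convergence.

(ii) $I^*$ is at most the supremum of $\av{\ell(U,V)}$ over trial functions for which $a,b\in L^1$, $\phi,\psi\in L^2$, and $e^\ell$ is a density with uniform marginals. To see this, note that the laws with uniform marginals form a weakly compact convex set. On it, $\av{\phi\psi}$ is affine and continuous, and the MI is convex and lower semicontinuous. So the infimum in Eq.~(1) is a convex, lower semicontinuous function of the prescribed moment, and Legendre duality gives
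\[
 I^-[\phi,\psi]=\sup_\lambda\Big\{\lambda\av{\phi(U)\psi(V)}+\min_{U',V'}\big[I(U':V')-\lambda\av{\phi(U')\psi(V')}\big]\Big\}.
\]
It is known that, for any integrable $k\ge0$ on the unit square, $I(U':V')+\av{k(U',V')}$ is minimized at uniform marginals by a density $e^{a(u)+b(v)-k(u,v)}$ with $a,b\in L^1$ \cite{Schroedinger}. We take $k=|\lambda|(\phi^2+\psi^2)/2-\lambda\phi\psi$ and absorb the squares into $a$ and $b$. The minimum above is then $\int a+\int b$, and the braces equal $\av{\ell(U,V)}$ with $\ell=a+b+\lambda\phi\psi$.

(iii) Let $c_N$ be the density obtained by spreading $P$ uniformly over each cell of an $N\times N$ grid. Averaging a function $\ell$ from (ii) over the cells does not change its expectation under $c_N$. By Jensen's inequality the average is again a trial function. It is a step function, so it has the same expectation under $c_N$ and $P$. Thus $I^*(c_N)$ is the supremum of $\av\ell$ over step trial functions, and $I^*(c_N)\le I^*$. Similarly $\rho(c_N)\le\rho$, since cell averages of monotonic functions are monotonic and have smaller variance.

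If $P$ is TP2, then so is $c_N$. Moreover $I(c_N)\to I$ along $N=2^n$ \cite{Cover}. In proving Eqs.~(\ref{add})--(\ref{upper}) we may therefore assume that $P$ has a step density $c$. The family $f_u=c(u,\cdot)$ satisfies Eq.~(\ref{mlr}), and it is regular because $1\le w\le2N$.

Equation~(\ref{add}) now follows by reparametrizing $V$ with $T$, and $U$ with the conditional median of $T(V)$. The function
\[
 \ell(u,v)=\log w(v)-\frac{[T(v)-m_u]^2}{2\sigma^2}-\tfrac12\log(2\pi\sigma^2)
\]
is a bounded trial function, and $I-\av\ell$ is the average over $u$ of the divergence in Eq.~(\ref{gauss}). So $I-\kappa\le\av\ell\le I^*$.

For Eq.~(\ref{upper}), put $Z=T(V)$. Then $\int\log w$ is the differential entropy of $Z$, which is at most $\frac12\log(2\pi e\Var Z)$. Maximizing the last two terms of $\av\ell$ over $\sigma$ and using Eq.~(\ref{regr}), we get
\[
 I-\kappa\le\av\ell\le\frac12\log\frac{\Var Z}{\av{(Z-m_U)^2}}\le-\frac12\log(1-\rho^2).
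\]

For weak dependence Eq.~(\ref{add}) says little, and we turn to Eq.~(\ref{mult}). By Eq.~(\ref{add}) it is enough to treat $I^*\le B$ with $0<B\le1/24$. Put $\delta=8B$ and $\Lambda=\log(1/\delta)\ge1$. With $\eta(t)=t\log t-t+1$ we have
\[
 I=\int_0^1K(v)\,dv,\qquad K(v)=\int_0^1\eta(c(u,v))\,du=\int_0^1c\log c\;du .
\]

Consider first $\delta\le v\le1-\delta$. Let $L$, $f$ and $R$ be the densities of $U$ given $V<v$, $V=v$ and $V>v$, respectively. By total positivity $L$ is nonincreasing and $R$ is nondecreasing. Let $e^{\ell(u,v')}$ be $(1-\beta)L(u)+\beta$ for $v'<v$, and $(1-\beta)R(u)+\beta$ for $v'>v$. This defines a bounded trial function, and $\beta\to0$ in (i) gives
\[
 v\int\eta(L)+(1-v)\int\eta(R)\le B .
\]
So both integrals are at most $d=B/\min(v,1-v)\le1/8$. By Pinsker's inequality, the masses that $L$ and $R$ give to either half of $(0,1)$ lie in the range $(1\pm\sqrt{2d})/2$. The mass of $f$ lies between those of $L$ and $R$. Total positivity also gives
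\[
 f(u)L(u')\le f(u')L(u),\qquad f(u)R(u')\ge f(u')R(u)\qquad(u<1/2<u').
\]
We integrate these over $u'$, or over $u$. With $\gamma=(1+\sqrt{2d})/(1-\sqrt{2d})\le3$, the result is
\[
 R/\gamma\le f\le\gamma L\ \text{ on }(0,\tfrac12),\qquad L/\gamma\le f\le\gamma R\ \text{ on }(\tfrac12,1).
\]
As $\eta$ is convex and nonnegative, $\eta(f)$ is at most the sum of the four terms $\eta(\gamma^{\pm1}L)$ and $\eta(\gamma^{\pm1}R)$. Now $\int\eta(tL)=t\int\eta(L)+\eta(t)$, and likewise for $R$. Also $\eta(\gamma^{\pm1})\le(\gamma-1)^2\le32d$. Hence $K(v)\le135d$, and
\be
 \int_\delta^{1-\delta}K\le270B\Lambda. \label{bulk}
\ee

In the corner $v<\delta$ we use $T$ again. Since $c\le w$, we have $\int_0^\delta K\le\int_0^\delta\log w$. Normalize $T(\delta)=0$, and put $W(u,v)=\min\{T(v),0\}-\min\{m_u,0\}$. Then
\[
 \ell(u,v)={\bf 1}_{v<\delta}\log[\delta w(v)]-W(u,v)^2/\Lambda^2-\log(1+\sqrt\pi\,\delta\Lambda)
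\]
is a bounded trial function. The variable $W(U,V)$ vanishes unless $V<\delta$ or $m_U<0$. The latter event has probability at most $2\delta$, because on it $P(V<\delta\,|\,U)\ge1/2$. Furthermore $|W|\le|T(V)-m_U|$, so Eq.~(\ref{tails}) gives
\[
 \av{W^2}\le\int_0^\infty2t\min\{3\delta,e^{-t}\}\,dt\le7\delta\Lambda^2 .
\]
By (i), therefore, $\int_0^\delta\log w\le B+10\delta\Lambda$. The corner $v>1-\delta$ is symmetric. Adding Eq.~(\ref{bulk}) we find $I\le432B\log(1/B)$, which proves Eq.~(\ref{mult}).

We now drop total positivity and prove Eq.~(\ref{ceiling}). The point is that the minimizers of Eq.~(1) have monotone likelihood ratio even when the data do not. Take $\ell$ as in (ii). Outside a null set of $u$, and after reversing the order of $u$ if necessary, $f_u=e^{\ell(u,\cdot)}$ is a family of positive densities obeying Eq.~(\ref{mlr}). Let $w$, $T$ and $m_u$ refer to this family.

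The function $\log w(v)=\ell(u,v)-\log g_u(T(v))$ is integrable. Indeed, $v$ is uniform under the density $e^\ell$, and both terms on the right are integrable under it, the second by Eq.~(\ref{sand}). Since Eq.~(\ref{decay}) holds pointwise, we can average it over the true law:
\be
 \av{\ell(U,V)}\le\int_0^1\log w-\av{(|T(V)-m_U|-1)_+}. \label{c1}
\ee
To bound the last term we use the ramp $\xi(z)=\min\{z_+,M\}$, with $M>0$, and
\[
 k(z)=\frac1{M^2}\int_{-\infty}^\infty[\xi(z+s)-\xi(s)]^2ds=
 \begin{cases}z^2/M-|z|^3/(3M^2),&|z|\le M,\\ |z|-M/3,&|z|\ge M.\end{cases}
\]
Since $|k'|\le1$ and $k(1)\le1/M$, we have
\[
 |z|-M/3\le k(z)\le(|z|-1)_++1/M .
\]
Apply Eq.~(\ref{regr}) to $\xi(T(V)+s)$ and $\xi(m_U+s)$, and integrate over $s$. With $\epsilon=1-\rho^2$ and an independent copy $V'$ of $V$, this gives
\[
 \av{k(T(V)-m_U)}\ge\frac\epsilon2\av{k(T(V)-T(V'))}\ge\epsilon\int_0^1w(v)\,v(1-v)\,dv-\frac{\epsilon M}6 .
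\]
We insert this into Eq.~(\ref{c1}) and choose $M=\sqrt{6/\epsilon}$, obtaining
\[
 \av\ell\le\int_0^1\big[\log w-\epsilon\,w\,v(1-v)\big]dv+\sqrt{2\epsilon/3}.
\]
The integrand is at most $-1-\log[\epsilon v(1-v)]$, whose integral is $1-\log\epsilon$. This proves Eq.~(\ref{ceiling}).

The following examples show how much room is left in these inequalities.

\begin{itemize}
\item Total positivity cannot be replaced by stochastic monotonicity. Let $V=U$ with probability $1/2$, and let $U,V$ be independent otherwise. Each variable is stochastically increasing in the other, and $I=\infty$. But $\rho=1/2$, so Eq.~(\ref{ceiling}) gives $I^*<2$.

\item The logarithm in Eq.~(\ref{mult}) is necessary. Let $h$ be the step function on the $N\times N$ grid obtained from $N/(i+j)$, $1\le i,j\le N$, by centering rows and columns. Put $c=1+\epsilon h$ with $\epsilon=N^{-5}$. Then $|h|\le N$, and the mixed second differences of $h$ are at least $1/(4N^2)$. So all adjacent $2\times2$ minors of $c$ are positive for $N>8$, and $c$ is TP2.

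By Hilbert's inequality \cite{HLP}, the kernel has operator norm at most $\pi$, before and after centering. Centering thus changes its $L^2$ norm by at most $2\pi$. Hence $\|h\|_2^2\sim\sum(i+j)^{-2}\sim\log N$, and $I\sim\frac12\epsilon^2\log N$.

Now let $\ell=a+b+\phi\psi$ be any step function with $\iint e^\ell\le1$, and put $s=\|\ell\|_2$, so that $|\ell|\le Ns$. Its doubly centered part has rank at most one, so $\iint h\ell\le\pi s$. Using $e^t-1-t\ge t^2/(e\max\{1,|t|\})$ we get
\be
 \av\ell\le\epsilon\iint h\ell-\iint(e^\ell-1-\ell)\le\pi\epsilon s-\frac{s^2}{e\max\{1,Ns\}}\le7\epsilon^2. \label{hil}
\ee
By (iii), $I^*\le7\epsilon^2$. Therefore $I^*\to0$, while $I/[I^*\log(1/I^*)]$ stays bounded away from zero.

\item The gap in Eq.~(\ref{add}) need not close for strong dependence. Fix $N$ so large that the last example has MI $I_0>7\epsilon^2$, and place $n$ scaled copies of it along the diagonal. This law is TP2, with $I=\log n+I_0$. For a step trial function, let $M_j$ be the integral of $e^\ell$ over the $j$th block. Equation~(\ref{hil}) bounds the conditional mean of $\ell$ in that block by $\log(n^2M_j)+7\epsilon^2$. As $\sum M_j\le1$, we get $I^*\le\log n+7\epsilon^2$ for every $n$.

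\item Equation~(\ref{ceiling}) is sharp as $\rho\to1$. Let $X$ be uniform on $(0,1)$. Put $Y=X$ with probability $1-\epsilon$, and otherwise $Y=\min\{X,X'\}$ with an independent uniform $X'$. Then $\rho\to1$ as $\epsilon\to0$, and $Y$ has the density $1+\epsilon-2\epsilon y$. For any bounded $\xi$,
\[
 \av{\Var[\xi(Y)|X]}\ge(1-\epsilon)\epsilon\iint_{y<x}[\xi(x)-\xi(y)]^2dx\,dy\ge\frac{\epsilon(1-\epsilon)}{1+\epsilon}\Var\xi(Y),
\]
so that $1-\rho^2\ge\epsilon(1-\epsilon)/(1+\epsilon)$. Define $\Psi$ by $\Psi'(y)=1/[\epsilon(y+\beta)(1-y+\beta)]$, and put
\[
 q(y|x)=\frac{\Psi'(y)}{\Gamma(1+\tau)}\exp\big(z-e^{z/\tau}\big),\qquad z=\Psi(y)-\Psi(x)-\sqrt\tau,
\]
with $\beta,\tau>0$. Then $\int q\,dy\le1$, and $e^{z/\tau}$ is a product of monotonic functions of $x$ and of $y$. After dividing $q$ by the density of $Y$ and passing to ranks, its logarithm is a bounded trial function. Since $Y\le X$, we have $z\le-\sqrt\tau$, and letting $\tau\to0$ in (i) gives
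\[
 I^*\ge\av{\log\Psi'(Y)}-\av{\Psi(X)-\Psi(Y)}-\log(1+\epsilon).
\]
The second average is $\int\Psi'(y)\,\epsilon y(1-y)\,dy\le1$. The first tends to $2-\log\epsilon$ as $\beta\to0$. Hence $I^*\ge1-\log(1-\rho^2)-O(\epsilon)$.

\item The constant in Eq.~(\ref{gauss}) cannot be lowered below $\frac12\log(2\pi/e)$, even with another transformation. Take the regular family $x+E$, $x\in\mathbb R$, with $E$ standard exponential. Suppose that an increasing, locally absolutely continuous $T$ brings every member within $D_0$ of a Gaussian of common variance, which we scale to one. Then $\Var T(x+E)$ is bounded in $x$, and hence so is $T(x+2)-T(x+1)$. The average $\bar T(t)=S^{-1}\int_0^ST(x+t)\,dx$ thus has slope $\bar T'(t)=s_S+O((1+t)/S)$ for $t\ge0$, with $s_S$ bounded. Averaging the divergences over $0<x<S$, we get by convexity
\[
 D_0\ge\tfrac12\log2\pi-1-\log\av{\bar T'(E)}+\tfrac12\Var\bar T(E).
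\]
Now let $S\to\infty$ along a sequence on which $s_S$ converges, and use $s^2/2-\log s\ge1/2$.
\end{itemize}

In summary, for totally positive dependence a single correlation coefficient, taken between suitably reparametrized variables and combined with their marginals, certifies all of the MI except for less than one bit. When such dependence is weak, the loss is at worst a logarithmic factor. For these laws the Gaussian formula, evaluated at the monotone correlation, is an upper bound on the MI up to the same additive constant. For general laws the method has a ceiling, which for $\rho\to1$ is twice as high as the one known for equal marginals and positive correlation. We have not determined the best constants in Eqs.~(\ref{add})--(\ref{upper}), and we have not discussed how to estimate $T$ from a finite sample.

Finally, it was suggested in \cite{FG} that the bounds $I^-$ should change little under reparametrization. This cannot hold in general, even for TP2 laws. In our first example the bound for any prescribed marginals can be made as small as we like, whereas Eq.~(\ref{add}) shows that $I^*=\infty$.

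\begin{thebibliography}{99}
\bibitem{Cover} T. M. Cover and J. A. Thomas, {\it Elements of Information Theory}, 2nd ed. (Wiley, Hoboken, 2006).
\bibitem{KS} G. Kimeldorf and A. R. Sampson, Ann. Statist. {\bf 6}, 895 (1978).
\bibitem{Kraskov} A. Kraskov, H. St\"ogbauer, and P. Grassberger, Phys. Rev. E {\bf 69}, 066138 (2004).
\bibitem{FG} D. V. Foster and P. Grassberger, {\it Lower bounds on mutual information}, arXiv:1008.0817.
\bibitem{MB} A. M. H. Meeuwissen and T. Bedford, J. Stat. Comput. Simul. {\bf 57}, 143 (1997).
\bibitem{Goodman} L. A. Goodman, J. Am. Stat. Assoc. {\bf 74}, 537 (1979).
\bibitem{GKR} Z. Gilula, A. M. Krieger, and Y. Ritov, J. Am. Stat. Assoc. {\bf 83}, 540 (1988).
\bibitem{PT} A. Painsky and N. Tishby, {\it Gaussian lower bound for the information bottleneck limit}, arXiv:1711.02421.
\bibitem{Zou} J. Zou, J. Chen, A. \"Ozg\"ur, and J. Wang, {\it A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception}, arXiv:2610.25041.
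\bibitem{Karlin} S. Karlin, {\it Total Positivity} (Stanford University Press, Stanford, 1968).
\bibitem{Efron} B. Efron, {\it Transformation theory: how normal is a family of distributions?}, Ann. Statist. {\bf 10}, 323 (1982).
\bibitem{MNR} J. Melbourne, P. Nayar, and C. Roberto, {\it Minimum entropy of a log-concave variable with fixed variance}, arXiv:2309.01840.
\bibitem{Schroedinger} I. Csisz\'ar, Ann. Probab. {\bf 3}, 146 (1975); L. R\"uschendorf and W. Thomsen, Statist. Probab. Lett. {\bf 17}, 369 (1993). For the form used here see M. Nutz, {\it Introduction to Entropic Optimal Transport} (lecture notes, Columbia University, 2022), Sec.~4.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, {\it Inequalities} (Cambridge University Press, Cambridge, 1934), Chap.~IX.
\end{thebibliography}

\end{document}
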